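# The Worst Case of Greedy Value Querying for Subadditive Set Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

When only some values of a subadditive set function are known, the remaining uncertainty can be measured by the divergence, the $\ell_1$-distance between the upper and lower completions. Černý, Sychrovský, Úradník and Černý proposed reducing it by choosing $t$ value queries greedily. They found this rule nearly optimal in experiments, but their guarantee covers only ground sets of size $n\le4$. We determine the worst-case ratio between the optimal and the greedy reduction. We show that (i) for subadditive functions the ratio is at most $6\log t+30$, although the divergence is not supermodular; (ii) its exact order, for all $n$ and $t$, is $\min\{\log t,\ \frac{n}{\log t}\log\frac{2n}{\log t}\}$, which peaks at $\Theta(\sqrt{n\log n})$; and (iii) for subadditive monotone functions it can be as large as $2^{t-O(\log t)}$, which is tight up to a factor polynomial in $t$.

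## 1 Introduction

A set function on $n$ elements has $2^n$ values, and each may be expensive to obtain. If the function is subadditive, the known values confine every other value to an interval. Černý et al. [1] call the total length of these intervals the *divergence*. They study a principal who has a prior over functions and chooses $t$ sets to query so that the expected divergence is small. Exhaustive search is already infeasible for $n=10$. Their practical method, **Offline Greedy**, repeatedly adds the query that lowers the expected divergence the most.

Little is known about its quality. The algorithm first appeared in work of Úradník et al. [2] on a weighted version of the divergence, together with an example on which it is not optimal. When the divergence is supermodular, greedy obtains a $1-1/e$ fraction of the best reduction [4]. In [1], supermodularity is stated for subadditive functions with $n\le4$, and a condition is given under which it fails for $n\ge5$. General analyses of greedy beyond this setting depend on parameters such as the submodularity ratio [5, 6] or augmentability [7, 8]. The standard exchange argument for packings, used for instance in [7], loses the size of the largest set, which here can be $n-1$. To our knowledge, no earlier result gives a logarithmic guarantee or rules out a constant one. We therefore ask:

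> *How much of the best possible reduction in divergence can greedy querying lose?*

We answer this for the two divergences used in the experiments of [1]. The table gives the worst ratio of the optimal reduction to the greedy one.

| Class | Budget $t$, worst $n$ | Ground set of size $n$, worst $t$ |
|---|---|---|
| subadditive | $\Theta(\log t)$ | $\Theta(\sqrt{n\log n})$ |
| subadditive monotone | $2^{t\pm O(\log t)}$ | $2^{\Theta(n)}$ |

Thus the guarantee for small ground sets extends to all subadditive functions with a logarithmic loss, and this loss is necessary. Assuming monotonicity gives tighter completions, but it can leave greedy exponentially far from the optimum. All our lower bounds hold for every way of breaking ties.

## 2 Preliminaries and Problem Formulation

Let $|N|=n\ge4$. All set functions vanish on $\emptyset$, and logarithms are binary. A *random subset* is uniformly distributed. We write $\mathcal K+X$ for $\mathcal K\cup\{X\}$.

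A function $f\colon2^N\to\mathbb R$ is *subadditive* if $f(S\cup T)\le f(S)+f(T)$ for disjoint $S,T$. These functions form the class $\mathbb S$, and the monotone ones form $\mathbb{SAM}$. The values on $\mathcal K_0=\{\emptyset,N\}\cup\{\{i\}:i\in N\}$ are always known. Every other set is a *query*. The budget satisfies $2\le t\le2^n-n-2$.

**Definition 1 ([1]).** Let $f$ belong to a class $\mathbb C$, and let $\mathcal K$ be a family of queries. The *completions* $\overline f_{\mathcal K}(S)$ and $\underline f_{\mathcal K}(S)$ are the largest and smallest values at $S$ of a function in $\mathbb C$ that agrees with $f$ on $\mathcal K_0\cup\mathcal K$. The *divergence* is
$$\Delta_f(\mathcal K)=\sum_{S\subseteq N}\big(\overline f_{\mathcal K}(S)-\underline f_{\mathcal K}(S)\big).$$

As in the guarantee of [4], we compare reductions.

**Definition 2.** For a finitely supported prior $\mathcal F$ on $\mathbb C$, the *gain* and the *marginal gain* are
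$$G(\mathcal K)=2^{-n}\,\mathbb E_{f\sim\mathcal F}\big[\Delta_f(\emptyset)-\Delta_f(\mathcal K)\big],\qquad G(X\mid\mathcal K)=G(\mathcal K+X)-G(\mathcal K).$$
Offline Greedy starts from the empty family and, $t$ times, adds a new query of largest marginal gain. The *greedy ratio* $\rho_{\mathbb C}(n,t)$ is the least $\rho\ge1$ such that $G(\mathcal O)\le\rho\,G(\mathcal K)$ for every prior, every greedy output $\mathcal K$, and every family $\mathcal O$ of at most $t$ queries.

We take expectations to be exact, whereas the implementation in [1] estimates them by sampling. The gain is monotone, and one of the $t$ greedy steps gains at most the average. This gives the following.

**Observation 1.** *A greedy output $\mathcal K$ satisfies $G(\{X\})\le G(\mathcal K)$ for every query $X$. It also has a prefix $\mathcal K'$ with $G(X\mid\mathcal K')\le G(\mathcal K)/t$ for every query $X$.*

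## 3 Greedy Ratios for Classes of Subadditive Functions

We treat the two classes in turn. All proofs are in Appendix A.

### 3.1 Subadditive functions

A *game* is a superadditive function that vanishes on singletons. Games are non-negative and monotone. Each $f\in\mathbb S$ defines the game $v(S)=\sum_{i\in S}f(\{i\})-f(S)$.

A *packing* in $R$ is a family of pairwise disjoint subsets of $R$. Let $\nu_{\mathcal K}(R)$ be the largest weight of a packing in $R$ by members of $\mathcal K$, where $X$ has weight $v(X)$. Define $\mu_{\mathcal K}(R)$ in the same way, except that the packing may also use one complement $N\setminus X$ with $X\in\mathcal K$, of weight $v(N)-v(X)$. The completions of Masuya and Inuiguchi [3] can then be restated as follows.

**Proposition 1.** *For the class $\mathbb S$,*
$$G(\mathcal K)=2^{-n}\,\mathbb E_f\Big[\sum_{|R|\le n-1}\nu_{\mathcal K}(R)+\sum_{|R|\le n-2}\mu_{\mathcal K}(R)\Big].$$

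So the principal chooses $t$ sets in advance, and they are then packed into a random subset. This resembles two-stage submodular maximization [9], with set packing as the second stage. Sets with many more than $\log t$ elements rarely fit into a random subset, so the exchange argument is needed only for sets of size $O(\log t)$.

**Proposition 2.** *With $x=n/\log t$,*
$$\rho_{\mathbb S}(n,t)\le\min\{\,6\log t+30,\ \ 24x\log(2x)+6\,\}.$$

Our main result is that this is tight for every ground set and every budget.

**Proposition 3.** *With absolute implied constants,*
$$\rho_{\mathbb S}(n,t)=\Theta\Big(\min\Big\{\log t,\ \frac{n}{\log t}\log\frac{2n}{\log t}\Big\}\Big).$$
*In particular, $\max_t\rho_{\mathbb S}(n,t)=\Theta(\sqrt{n\log n})$.*

The example contains $r$ disjoint columns, where $r$ is the order of the ratio. A good solution earns value in each column separately, using many queries that are individually weak. Greedy prefers sets that run across almost all columns and together earn only as much as a constant number of columns. Once it holds these sets, a good query would destroy as much packing weight as it adds. Greedy then spends its remaining budget on queries of small total value.

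### 3.2 Subadditive monotone functions

A non-negative partial function extends to $\mathbb{SAM}$ if and only if the value of each known set is at most the total value of any known sets that cover it [10, Lemma 1; implicit in 11]. Apply this criterion after adding a value at $S$. It shows that $\overline f_{\mathcal K}(S)$ is the least total value of a cover of $S$ by known sets, as in [1], and that
$$\underline f_{\mathcal K}(S)=\max_{X\in\mathcal K_0\cup\mathcal K}\big(f(X)-\overline f_{\mathcal K}(X\setminus S)\big).\tag{1}$$

Queries can now be useful only in combination, and $t$ queries have exponentially many combinations. Their number bounds the loss.

**Proposition 4.** $\rho_{\mathbb{SAM}}(n,t)\le\min\{(t+2)2^t,\ 2^n\}$.

This loss can essentially be attained, even if the principal knows $f$ in advance.

**Proposition 5.** *The following bounds are attained by priors concentrated on one function.*

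1. *For $t\ge4$ and all sufficiently large $n$, $\rho_{\mathbb{SAM}}(n,t)\ge\binom t{\lfloor t/2\rfloor}/(8t)$.*
2. *For even $t\ge4$ and some $n=O(t^3\log t)$, $\rho_{\mathbb{SAM}}(n,t)\ge(3/2)^{t/2}/(4t)$.*
3. $\max_t\rho_{\mathbb{SAM}}(n,t)\ge2^{\Omega(n)}$.

*They remain valid if (1) is replaced by the explicit lower function of [1, Section 3.2].*

## 4 Conclusion

We have determined the greedy ratio up to a constant factor for subadditive functions. For subadditive monotone functions, we have determined its worst value for budget $t$ up to a factor polynomial in $t$. Neither class admits a constant guarantee.

The constants in Proposition 3 are very large, and none of our examples conflicts with the experiments of [1] for $n\le10$. The lower bounds concern the greedy rule. Whether another algorithm with comparable running time achieves a constant ratio remains open.

## A Proofs of Results

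### A.1 The upper bound for subadditive functions

**Proof of Proposition 1.** By [3] (see also [1, Section 3.1]), the smallest and largest values of $v(S)$ consistent with the known values are, for $S\notin\mathcal K_0$,
$$\nu_{\mathcal K}(S)\qquad\text{and}\qquad\min_{S\subseteq X\in\mathcal K+N}\big(v(X)-\nu_{\mathcal K}(X\setminus S)\big)=v(N)-\mu_{\mathcal K}(N\setminus S).$$
For $\mathcal K=\emptyset$ these are $0$ and $v(N)$. The interval therefore shrinks by $\nu_{\mathcal K}(S)+\mu_{\mathcal K}(N\setminus S)$. Sum over $2\le|S|\le n-1$, noting that $\nu_{\mathcal K}$ vanishes on sets of size at most one and $\mu_{\mathcal K}(\emptyset)=0$. ∎

**Proof of Proposition 2.** Fix $f$ and families $\mathcal K,\mathcal O$ of at most $t$ queries. Let $\varphi$ be $\nu$ or $\mu$, and let $\Omega$ be its range of summation in Proposition 1. Write $\langle g\rangle=2^{-n}\sum_{R\in\Omega}g(R)$ and $\psi=\sum_{T\in\mathcal O}(\varphi_{\mathcal K+T}-\varphi_{\mathcal K})$. Pointwise,
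$$\max_{T\in\mathcal O}\varphi_{\{T\}}\le\varphi_{\mathcal K}+\psi,\qquad\varphi_{\mathcal O}\le\nu_{\mathcal O}+\max_{T\in\mathcal O}\varphi_{\{T\}}.\tag{2}$$
The first inequality follows from monotonicity, and the second holds because a packing uses at most one complement.

For any $\mathcal A\subseteq\Omega$, at least a quarter of the sets containing a member of $\mathcal A$ lie in $\Omega$. Indeed, each such set outside $\Omega$ contains such a set that is maximal in $\Omega$, and a maximal set has at most three proper supersets.

Split $\mathcal O\cap\Omega$ into the family $\mathcal L$ of sets with more than $\log(2t)$ elements and the family $\mathcal S$ of the others. On $\Omega$ we have $\nu_{\mathcal O}\le\nu_{\mathcal L}+\nu_{\mathcal S}$. Let $R$ be a random subset of $N$.

*Large sets.* For $y\ge0$, let $m_y(R)$ be the largest number of disjoint sets $T\in\mathcal L$ in $R$ with $v(T)>y$. Since $R\cap T$ and $R\setminus T$ are independent,
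$$\Pr[m_y\ge j]\le\sum_{T\in\mathcal L}2^{-|T|}\Pr[m_y(R\setminus T)\ge j-1]\le\tfrac12\Pr[m_y\ge j-1].$$
Hence $\mathbb E\,m_y\le2\Pr[m_y\ge1]\le8\langle\mathbf 1[m_y\ge1]\rangle$. Integrating over $y$ and using (2) gives $\langle\nu_{\mathcal L}\rangle\le8\langle\varphi_{\mathcal K}+\psi\rangle$.

*Small sets.* Let $w$ be the largest weight in $\mathcal S$, so that $\langle\nu_{\mathcal S}\rangle\ge w/(8t)$. Put $h=3\log t+5$. With probability at most $2t2^{-h}=1/(16t^2)$, the set $R$ contains a member of $\mathcal K$, or a complement of one, that has more than $h$ elements. Since $\nu_{\mathcal S}\le tw$, these sets $R$ contribute at most half of $\langle\nu_{\mathcal S}\rangle$.

For any other $R$, take optimal packings $\mathcal P$ for $\varphi_{\mathcal K}(R)$ and $\mathcal Q$ for $\nu_{\mathcal S}(R)$. For each $T\in\mathcal Q$, inserting $T$ into $\mathcal P$ and deleting the members that meet it gives a packing for $\varphi_{\mathcal K+T}(R)$. Each member of $\mathcal P$ meets at most $h$ members of $\mathcal Q$. Summing over $T$ gives $\psi(R)\ge\nu_{\mathcal S}(R)-h\varphi_{\mathcal K}(R)$. Thus $\langle\nu_{\mathcal S}\rangle\le2h\langle\varphi_{\mathcal K}\rangle+2\langle\psi\rangle$.

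Combine these bounds with (2), add the two choices of $\varphi$, and average over $f$:
$$G(\mathcal O)\le(2h+9)\,G(\mathcal K)+11\sum_{T\in\mathcal O}G(T\mid\mathcal K).$$
Applied to the prefix in Observation 1, this gives $\rho_{\mathbb S}\le2h+20=6\log t+30$.

*The second bound.* Let $b=\log t/(4\log(2x))$. Since $x\ge1$, the number of sets of size at most $b$ is at most
$$(en/b)^b=(4ex\log(2x))^b\le(2x)^{4b}=t.$$
Add all queries of size at most $b$ to $\mathcal O$, obtaining $\mathcal O'$ with $|\mathcal O'|\le2t$.

In a packing by members of $\mathcal O$, repeatedly merge two sets of size at most $b/2$. The weight does not decrease, all sets stay in $\mathcal O'$, and at most $2n/b+1$ sets remain. Hence $\varphi_{\mathcal O}\le(2n/b+2)\max_{T\in\mathcal O'}\varphi_{\{T\}}$. The first inequality of (2), applied to $\mathcal O'$, and Observation 1 give $\rho_{\mathbb S}\le3(2n/b+2)=24x\log(2x)+6$. ∎

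### A.2 The lower bound for subadditive functions

#### Reduction to packings

Let $u$ be a random game on a set $A$, and let $R$ be an independent random subset of $A$. Using $u$ as the weight, define for $\mathcal K\subseteq2^A$ and $X\subseteq A$
$$F(\mathcal K)=\mathbb E\,\nu_{\mathcal K}(R),\qquad\partial_X=\nu_{\mathcal K+X}-\nu_{\mathcal K},\qquad F(X\mid\mathcal K)=\mathbb E\,\partial_X(R).$$
Let $\beta(\mathcal K)=\max_{X\subseteq A}F(X\mid\mathcal K)$. Note that
$$\partial_X(R)=\mathbf 1[X\subseteq R]\,\big(u(X)+\nu_{\mathcal K}(R\setminus X)-\nu_{\mathcal K}(R)\big)^+\le u(X).\tag{3}$$

**Lemma 1.** *Fix $u$. If $Y\subseteq X$ and $u(Y)=u(X)$, then $\mathbb E_R\,\partial_X\le2^{-|X\setminus Y|}\,\mathbb E_R\,\partial_Y$.*

*Proof.* For $R\supseteq X$ and $Z\subseteq X\setminus Y$, formula (3) and monotonicity of $\nu_{\mathcal K}$ give $\partial_Y(R\setminus Z)\ge\partial_X(R)$. The map $(R,Z)\mapsto R\setminus Z$ is injective. ∎

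The next construction adapts the constant-sum extension of a game [12]. A majority of dummy elements takes the place of the fictitious player.

**Lemma 2.** *Let $D=N\setminus A$ have $d\ge6$ elements, suppose $u(A)\le W$ always, and put $\eta=4W2^{-d/2}$. There is a prior on $\mathbb S$ such that, for every family $\mathcal K\subseteq2^A$ of queries:*

1. $|G(\mathcal K)-2F(\mathcal K)|\le\eta$;
2. *if $\beta(\mathcal K)\ge10\eta$, the next greedy query $X$ satisfies $X\subseteq A$ and $F(X\mid\mathcal K)\ge0.9\,\beta(\mathcal K)$.*

*Proof.* Call $X$ *heavy* if $|X\cap D|>d/2$. Set $v(X)=W-u(A\setminus X)$ for heavy $X$, and $v(X)=u(X\cap A)$ otherwise.

Two disjoint sets $X,Y$ cannot both be heavy. If $X$ is heavy, superadditivity of $v$ follows from $u(Y\cap A)+u(A\setminus(X\cup Y))\le u(A\setminus X)$. If only the union is heavy, it follows from $u(X\cap A)+u(Y\cap A)+u(A\setminus(X\cup Y))\le W$. The remaining case is immediate. So $v$ is a game, and we take $f=-v$.

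Now let $R$ be a random subset of $N$. Unless $|R\cap D|\ge d-1$, it occurs in both sums of Proposition 1 and $\mu_{\mathcal K}(R)=\nu_{\mathcal K}(R)=\nu_{\mathcal K}(R\cap A)$. The exception has probability $(d+1)2^{-d}\le2^{-d/2}$, and both functions take values in $[0,W]$. This proves part 1.

For part 2, write $\beta=\beta(\mathcal K)$ and consider a query $X\not\subseteq A$.

- Suppose $X$ is not heavy. Then $N\setminus X\subseteq R$ has probability at most $2^{-d/2}$. Outside the exceptional events, $\mu_{\mathcal K+X}=\nu_{\mathcal K+X}$. By Lemma 1 for $v$ with $Y=X\cap A$, the mean of $\nu$ rises by at most $\beta/2$.
- Suppose $X$ is heavy. Then $X\subseteq R$ has probability at most $2^{-d/2}$. Outside the exceptional events, $\nu$ is unchanged and $\mu_{\mathcal K+X}\le\nu_{\mathcal K+(A\setminus X)}$, since the complement of $X$ has weight $u(A\setminus X)$.

In both cases $G(\mathcal K+X)\le2F(\mathcal K)+\beta+\eta$. The best subset of $A$ gives at least $2F(\mathcal K)+2\beta-\eta$, which is larger. So greedy chooses some $X\subseteq A$, and part 1 gives $F(X\mid\mathcal K)\ge\beta-\eta$. ∎

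#### The construction

Put $c=150$. Fix a sufficiently large constant $\Gamma$, and then a sufficiently large constant $r_0$. Let $r,q$ be integers with
$$r\ge r_0,\qquad q\log r\ge\Gamma r,\qquad n\ge11qr,\qquad(2^{10}r)^q\le t\le(2^{10}r)^{q+1}.\tag{4}$$
We will show that $\rho_{\mathbb S}(n,t)\ge r/(49c)$. By (4), $r\le q^2$, so $q$ is large and every fixed polynomial in $q,r$ is $2^{o(q)}$. In particular, $t\le2^{11q}r^q$.

The set $A$ consists of three parts:

- the *core* $C$, divided into *columns* $C_1,\dots,C_r$ of size $5q$;
- the *pool* $P$, of size $4qr$;
- a set $E$ of size $qr$.

This leaves $d\ge qr$ dummy elements.

A *thread* is a subset of the core that has at most one element in each column and misses fewer than $c$ columns. Its weight is $c$ minus the number of columns it misses. A *box* is a subset of the core that misses fewer than $c$ columns and has at least $q/(2c)$ elements in each of the others. A thread *spans* a box if it lies in the box and meets the same columns.

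We need a hitting set for combinatorial rectangles, in the sense of [13], whose members are also far apart. Let $M=q^4(10c)^{3r}$.

**Lemma 3.** *There is a family $\mathcal U$ of at most $2^rM$ threads such that:*

1. *every box is spanned by at least $(10c)^{-r}M/2$ members;*
2. *if a set $X$ contains $m\ge2$ members, then $m^2\le2^{|X|-r}$.*

*Consequently no member contains another, and for every $X$,*
$$\sum_{U\in\mathcal U,\ U\subsetneq X}2^{-|X\setminus U|}\le\tfrac12.\tag{5}$$

*Proof.* For each set of more than $r-c$ columns, draw $M$ independent uniform threads meeting exactly those columns. The number of draws spanning a given box is binomial, with mean at least $(10c)^{-r}M=q^4(10c)^{2r}$. There are at most $2^{5qr}$ boxes. By the Chernoff bound, all these counts are at least half their means with probability above $1/2$.

Let $a=\lceil r/100\rceil$. Two draws share $a$ or more elements with probability at most $2^r(5q)^{-r/100}$. There are at most $4^rq^8(10c)^{6r}$ pairs. As $q$ and $r$ are large, with probability above $1/2$ no pair does so. Fix an outcome with both properties. The draws are then distinct, which gives part 1.

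Suppose $X$ has size $z$ and contains $m\ge2$ members. Then $z\ge2(r-c)-a\ge3r/2$. Each $a$-subset of $X$ lies in at most one member, so $m\le\binom za\le16^a(17/16)^z$. Hence
$$2\log m\le0.1r+0.18z\le z/3\le z-r.$$
The sum in (5) is then at most $m2^{r-z}\le1/m$. For $m\le1$, (5) is immediate. ∎

The game *generated* by a family of weighted sets assigns to $X$ the largest weight of a packing of those sets in $X$. Our random game $u$ is drawn from one of three scenarios, each with probability $1/3$.

**Main scenario.** Make each member of $\mathcal U$ *active* independently with probability $\pi=20qr(10c)^r/M$. Give each pool element an independent uniform colour in $\{1,\dots,r\}$. A *pad* is a set of $q$ pool elements of one colour. The generators are:

- the active threads, with their weights;
- the *blocks*, which are the $(3q+1)$-subsets of a column, with weight $6cq$;
- the *targets*, each the union of a $2q$-subset of some $C_j$ and a pad of colour $j$, with weight $q/2$.

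**Forcing scenario.** The only generator is a uniformly chosen $U\in\mathcal U$, with weight $1$.

**Decoy scenario.** The generators are the $k$-subsets of $E$, with weight $1$, where $k=\lceil\log t\rceil+2$. In this scenario $u(X)2^{-|X|}\le2^{-k}\le1/(4t)$ for every $X$.

A thread of weight $w$ has at least $w$ elements in any $c$ columns. So disjoint threads weigh at most $5cq$ in total. A packing has at most one block and two targets per column, and therefore $u(A)\le W:=10cqr$.

Let $\mathcal V$ be the family of subsets of the core that meet fewer than $c$ columns. Thus $|\mathcal V|\le(r2^{5q})^c$. Define
$$\theta_0=\frac{4^{-r}}{6M},\qquad\theta=\frac{2^{-15q}\,\theta_0}{|\mathcal V|},\qquad\tau=2^{-13q}r^{-q}.$$
We will use the estimates
$$Wr^{1-q}\le\theta/10,\qquad W\pi^22^{-r}\le\theta_0/10,\tag{6}$$
$$5\cdot2^{-15q}Wr^{1-q}+4^qWr^{2-2q}\le\tau/10,\qquad10\eta\le\tau.\tag{7}$$
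The first holds because $\theta\ge2^{-O(q+r)}$ with an absolute constant, while $r^q\ge2^{\Gamma(q+r)/2}$ once $r_0\ge2^\Gamma$. This determines $\Gamma$. The second follows from $\pi^2M=400r^2q^{-2}(10c)^{-r}$. The estimates (7) follow by substitution when $r_0$ is large.

#### Threads and blocks make targets useless

For $R\subseteq A$, call column $j$ *typical* if $2q\le|R\cap C_j|\le3q$, and *high* if $|R\cap C_j|>3q$. By Hoeffding's inequality, a random $R$ satisfies each of $|R\cap C_j|\ge3q$ and $|R\cap C_j|\le2q$ with probability at most $e^{-q/10}$.

Let $H(R)$ be the number of high columns. Let $y_j$ be $|R\cap C_j|$, reduced by $3q+1$ if column $j$ is high. Let $\sigma(R)\le5cq$ be the sum of the $c$ smallest $y_j$, and put
$$\Lambda(R)=6cq\,H(R)+\sigma(R).$$

**Lemma 4.** *In the main scenario:*

1. $u(R\setminus P)\le\Lambda(R)$.
2. *If fewer than $c$ columns of $R$ are atypical, then $\Lambda(R\setminus T)\le\Lambda(R)-q$ for every $j$ and every $2q$-subset $T$ of $R\cap C_j$.*
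3. *Suppose $\mathcal U\subseteq\mathcal K$, every box is spanned by an active thread, and $\partial_V(R)=0$ for all $V\in\mathcal V$. If $H(R)<c$, then $\nu_{\mathcal K}(R)\ge\Lambda(R)-q/2$.*

*Proof.* Let $I$ index $c$ columns with the smallest $y_j$.

1. Consider a packing of generators in $R\setminus P$. If it has a block in every high column, its threads weigh at most $\sum_{j\in I}y_j=\sigma(R)$. Otherwise its whole weight is at most $6cq(H(R)-1)+5cq\le\Lambda(R)$.

2. If column $j$ is high in $R$, it is not high in $R\setminus T$, so $\Lambda$ falls by at least $6cq-5cq\ge q$. Otherwise $y_j$ falls by $2q$, to a value at most $q$. If $j\in I$, then $\sigma$ falls by $2q$. If $j\notin I$, replace a typical column of $I$ by column $j$ to see that $\sigma$ falls by at least $q$.

3. Let $V\subseteq R$ consist of one block from each high column. Then $V\in\mathcal V$, so $\nu_{\mathcal K}(R)\ge6cq\,H(R)+\nu_{\mathcal K}(R\setminus V)$.

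   We pack threads into $R\setminus V$ in rounds. A column is *live* while it has at least $q/(2c)$ unused elements. As long as fewer than $c$ columns are dead, the unused elements of the live columns form a box, and we take an active thread spanning it.

   Each live column loses one element per round, so columns die in increasing order of $y_j$. The weight gained in a round is therefore the number of live columns in $I$, and the process continues until all of $I$ is dead. The total weight is at least $\sum_{j\in I}(y_j-q/(2c))=\sigma(R)-q/2$. ∎

#### The greedy trajectory

**Lemma 5.** *If $|\mathcal K|\le t$, then $\beta(\mathcal K)\ge\tau$.*

*Proof.* In the decoy scenario, $\Pr[\nu_{\mathcal K}(R)>0]\le t2^{-k}\le1/4$. So with probability at least $1/4$ we have both $\nu_{\mathcal K}(R)=0$ and $|R\cap E|\ge|E|/2$. Since $k\le2q\log r$, a uniform $k$-subset of $E$ lies in such an $R$ with probability at least
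$$\Big(\frac12-\frac k{qr}\Big)^k\ge2^{-k}e^{-4k^2/(qr)}\ge2^{-k-q}.$$
Averaging over these subsets gives $\beta(\mathcal K)\ge2^{-k-q}/12\ge2^{-q}/(96t)\ge\tau$. ∎

Run Offline Greedy on the prior from Lemma 2. By Lemma 5 and (7), each step chooses $X\subseteq A$ with $F(X\mid\mathcal K)\ge0.9\,\beta(\mathcal K)$.

**Lemma 6.** *Throughout the run:*

- **(I)** *no member of $\mathcal K$ meets $P$;*
- **(II)** *if $U\in\mathcal U\setminus\mathcal K$, every member of $\mathcal K$ that contains $U$ has a high column.*

*Proof.* Assume both properties for $\mathcal K$. Let $X$ be the next query, and write $\beta=\beta(\mathcal K)$. We first show that
$$\mathcal U\not\subseteq\mathcal K\ \Longrightarrow\ \beta\ge\theta_0.\tag{8}$$
Take $U\in\mathcal U\setminus\mathcal K$. With probability at least $2^{-r}(1-re^{-q/10})\ge2^{-r-1}$, the set $R$ contains $U$ and has no high column. If the forcing scenario has chosen $U$, then (II) gives $\nu_{\mathcal K}(R)=0$ and $\partial_U(R)=1$. Hence $\beta\ge2^{-r-1}/(3|\mathcal U|)\ge\theta_0$.

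*Property (I).* Suppose $z=|X\cap P|\ge1$. By Lemma 1,
$$F(X\mid\mathcal K)\le\beta/2+p,\qquad\text{where }p=\mathbb E\big[\partial_X(R)\,\mathbf 1[u(X)>u(X\setminus P)]\big].$$
It suffices to show $p\le\beta/10$, which contradicts the choice of $X$.

The inequality $u(X)>u(X\setminus P)$ requires the main scenario and a pad in $X$. There is a pad in $X$ with probability at most $\binom zqr^{1-q}\le2^zr^{1-q}$. Independently, $X\cap P\subseteq R$ with probability $2^{-z}$. So $p\le Wr^{1-q}$, and (6) settles the case $\beta\ge\theta$.

Now let $\beta<\theta$. By (8), $\mathcal U\subseteq\mathcal K$. Condition on the main scenario, and call the outcome *bad* if one of the following occurs.

- Some box has no active spanning thread. By Lemma 3, this has probability at most $2^{5qr}e^{-10qr}\le2^{-15q}$.
- At least $c$ columns of $R$ are atypical. This has probability at most $(2re^{-q/10})^c\le2^{-cq/10}=2^{-15q}$.
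- Some $V\in\mathcal V$ has $\partial_V(R)>0$. By (I), these marginals are integers, so this has probability at most $3\beta|\mathcal V|\le3\cdot2^{-15q}$.

By (I), being bad depends only on the active threads and on $R\setminus P$. It is therefore independent of the colours and of $R\cap P$. Bad outcomes thus contribute at most $5\cdot2^{-15q}Wr^{1-q}$ to $p$.

The set $X$ contains two disjoint pads with probability at most $\binom z{2q}\binom{2q}qr^{2-2q}\le2^z4^qr^{2-2q}$. Such outcomes contribute at most $4^qWr^{2-2q}$.

Consider any remaining outcome with $X\subseteq R$ and $u(X)>u(X\setminus P)$. An optimal packing of generators in $X$ uses exactly one target. Let $T$ be its part in the core. The other generators in this packing, and all members of $\mathcal K$, avoid $P$. Superadditivity and the three parts of Lemma 4 give
$$u(X)+\nu_{\mathcal K}(R\setminus X)\le\frac q2+u\big(R\setminus(T\cup P)\big)\le\frac q2+\Lambda(R\setminus T)\le\Lambda(R)-\frac q2\le\nu_{\mathcal K}(R).$$
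So $\partial_X(R)=0$ by (3). Now (7) and Lemma 5 give $p\le\tau/10\le\beta/10$.

*Property (II).* If it fails for $\mathcal K+X$, then $X$ has no high column and properly contains a member of $\mathcal U\setminus\mathcal K$. Thus $X\notin\mathcal U$, and $\beta\ge\theta_0$ by (8). We have just shown that $X$ avoids $P$, so $X$ contains no block or target. Split $F(X\mid\mathcal K)$ into three parts.

- Consider the forcing scenario, and the main scenario when $X$ contains at most one active thread. Here either $u(X)=0$, or $u(X)=u(U)$ for some $U\in\mathcal U$ with $U\subsetneq X$. By Lemma 1 and (5), this part is at most $\beta/2$.
- In the rest of the main scenario, two of the $m$ members of $\mathcal U$ in $X$ are active. By Lemma 3 and (6), this part is at most $Wm^2\pi^22^{-|X|}\le W\pi^22^{-r}\le\beta/10$.
- The decoy scenario contributes at most $1/(4t)\le r^{-q}\le\beta/10$.

The total is at most $0.7\beta$, again a contradiction. ∎

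**Proof of Proposition 3.** Assume (4), and let $\mathcal K$ be the greedy output. In the main scenario, (I) and Lemma 4 give
$$\mathbb E\,\nu_{\mathcal K}\le\mathbb E\,\Lambda\le6cq\,re^{-q/10}+5cq\le6cq.$$
In each other scenario the mean is at most $1$. Hence $F(\mathcal K)\le3cq$ and $G(\mathcal K)\le7cq$.

Let $\mathcal O$ consist of all unions of a $2q$-subset of a column and a $q$-subset of $P$. Then $|\mathcal O|\le r2^{5q}(4er)^q\le(2^{10}r)^q\le t$. In the main scenario, the number of elements of colour $j$ in $R$ is binomial with mean $2q$. So $R$ contains a target for column $j$ with probability at least $1-e^{-q/10}-e^{-q/4}\ge1/2$.

Targets for different columns are disjoint. Therefore $F(\mathcal O)\ge qr/12$ and $G(\mathcal O)\ge qr/7$, which proves $\rho_{\mathbb S}(n,t)\ge r/(49c)$.

It remains to choose $r$ and $q$ for given $n$ and $t$. Put $L=\log t$, $x=n/L$, $\gamma=\min\{1/(4\Gamma),1/22\}$, and
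$$r=\big\lfloor\gamma\min\{L,\ x\log(2x)\}\big\rfloor.$$
If $r<r_0$, the required lower bound follows from $\rho_{\mathbb S}\ge1$. Otherwise set $q=\lfloor L/\log(2^{10}r)\rfloor$. The last condition of (4) holds, and $q\log r\ge L/4\ge\Gamma r$.

Finally, $r/\log r\le x/11$. This is clear if $r\le x/11$. If not, then $\log(2x)\le\log(22r)\le2\log r$, so $r\le2\gamma x\log r$. Hence $11qr\le11Lr/\log r\le n$, and (4) holds.

Proposition 2 gives the matching upper bound. The minimum has its largest order when $\log t=\Theta(\sqrt{n\log n})$. ∎

### A.3 Subadditive monotone functions

**Proof of Proposition 4.** Given $\mathcal O$, let $\mathcal Y$ consist of the queries of the form $\bigcup\mathcal J$ or $X\setminus\bigcup\mathcal J$, where $\mathcal J\subseteq\mathcal O$ and $X\in\mathcal O+N$. Then $|\mathcal Y|\le\min\{(t+2)2^t,2^n\}$. Fix $f$ and $S$.

In a cheapest cover of $S$, replace the members of $\mathcal O$ by their union. The cost does not increase. So any decrease of the upper completion at $S$ is achieved by one query from $\mathcal Y$.

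Next let $X$ attain (1) for $\mathcal O$. Let $\mathcal J$ be the members of $\mathcal O$ in a cheapest cover of $X\setminus S$, and put $Y=X\setminus\bigcup\mathcal J$. Then $f(Y)\ge f(X)-\sum_{T\in\mathcal J}f(T)$. The other sets of the cover lie in $\mathcal K_0$ and cover $Y\setminus S$. Hence $\underline f_{\mathcal O}(S)\le f(Y)-\overline f_\emptyset(Y\setminus S)$. So any increase of the lower completion at $S$ is also achieved by one query from $\mathcal Y$.

It follows that $G(\mathcal O)\le\sum_{Y\in\mathcal Y}G(\{Y\})$. Observation 1 completes the proof. ∎

All three lower bounds come from one lemma. Given integers $h\ge2$ and $s\ge1$, let $b=\lceil\Gamma'(s+h\log t)\rceil$ and $m=8hb$, where $\Gamma'$ is a sufficiently large constant.

**Lemma 7.** *Let $\mathcal O$ be a family of $t$ queries. Suppose each subfamily of at most $h$ members, including the empty one, does one of the following:*

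- *it leaves uncovered a set of at least $m$ elements, called a gap;*
- *it has exactly $h$ members and leaves uncovered a set of exactly $s$ elements, called a hole.*

*Let $p$ be the probability that a random subset is disjoint from some hole. Then $\rho_{\mathbb{SAM}}(n,t)\ge p2^s/(4t)$.*

*Proof.* We may assume $p\ge2t2^{-s}$. Let $f(Z)$ be the least number of sets needed to cover $Z$, using members of $\mathcal O$ and sets of size at most $b$, truncated at $h+1$. Then $f\in\mathbb{SAM}$. Concentrate the prior on $f$.

Call $Z$ *thick* if it has more than $hb$ elements in every gap. In a cover of a thick set by at most $h$ sets, the members of $\mathcal O$ cannot leave a gap. So a thick set has value $h$ if it avoids a hole, and $h+1$ otherwise. Call $Y$ *cosmall* if $|N\setminus Y|\le b$. Cosmall sets are thick, and $f(N)=h+1$.

Suppose all members of $\mathcal K$ are cosmall, and let $Y$ be any query. Call $S$ *regular* if:

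- both $S$ and $N\setminus S$ have more than $(h+1)b$ elements in every gap;
- $|Y\setminus S|>h$ in case $|Y|>b$;
- $|S\setminus Y|>h$ in case $Y$ is not cosmall.

By Hoeffding's inequality, a random $S$ is irregular with probability at most $\delta=2(t+1)^he^{-m/8}+2e^{-b/8}$. Choose $\Gamma'$ so that $(h+1)\delta\le\zeta:=2^{-s}t^{-h}/4$. We compute the completions for $\mathcal K+Y$ at a regular $S$.

*The lower completion equals $1$.* It is at least $1$ because $S$ contains a singleton. In (1), sets of size at most $b$ contribute at most $1$. So does each cosmall $X$, because $X\setminus S$ is thick. Finally, if $|Y|>b$, a cover of $Y\setminus S$ uses $Y$, a cosmall set, or more than $h$ singletons. It therefore costs at least $\min\{f(Y),h\}\ge f(Y)-1$.

*The upper completion equals $h$ if $S$ lies in a known cosmall set of value $h$, and $h+1$ otherwise.* Indeed, by regularity, a cover of cost at most $h$ must use a cosmall set, which alone costs at least $h$.

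The same arguments show that the initial interval at $S$ is $[1,h+1]$. Let $g(\mathcal K)$ be the probability that a random subset lies in a cosmall member of $\mathcal K$ of value $h$. We have shown that
$$|G(\mathcal K+Y)-g(\mathcal K+Y)|\le\zeta.$$
Each such member avoids a hole, so $g(\mathcal K)\le t2^{-s}\le p/2$ whenever $|\mathcal K|\le t$. There are at most $t^h$ holes. Hence the complement of some hole raises $g$ by at least $p/(2t^h)>2\zeta$. A query that is not cosmall leaves $g$ unchanged.

By induction, greedy chooses only cosmall sets, and its gain is at most $t2^{-s}+\zeta\le2t2^{-s}$. On the other hand, $\mathcal O$ lowers the upper completion from $h+1$ to $h$ on every regular set that avoids a hole. So $G(\mathcal O)\ge p-\delta\ge p/2$. ∎

**Proof of Proposition 5.** For part 1, let $h=\lfloor t/2\rfloor$ and $s=t$. For each $J\subseteq\{1,\dots,t\}$, create $s$ elements of type $J$ if $|J|=h$, and at least $m$ elements if $|J|=h-1$. The $j$-th member of $\mathcal O$ consists of the elements whose type does not contain $j$.

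A subfamily indexed by $I$ leaves uncovered exactly the elements whose type contains $I$. So Lemma 7 applies, with $\binom th$ disjoint holes. Then
$$p=1-(1-2^{-t})^{\binom th}\ge\tfrac12\tbinom th2^{-t},$$
and the ratio is at least $\binom th/(8t)$.

For parts 2 and 3, divide $N$ into $h$ parts of size at least $m$, and mark $\ell$ disjoint pairs in each part. Let $\mathcal O$ consist of all sets obtained from one part by deleting one element of each of its marked pairs. Thus $t=h2^\ell$.

A subfamily of at most $h$ members either leaves a whole part uncovered or leaves exactly one element of every marked pair. So Lemma 7 applies with $s=h\ell$. A set avoids some hole exactly when it contains no marked pair. Hence $p=(3/4)^{h\ell}$ and
$$\rho_{\mathbb{SAM}}(n,t)\ge\frac{(3/2)^{h\ell}}{4h2^\ell}\qquad\text{for all }n\ge hm.$$
Taking $\ell=1$ gives part 2, since $hm=O(t^3\log t)$. Taking $h=2$ gives the ratio $(9/8)^\ell/8$ with $hm=O(\ell)$, which proves part 3.

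Finally, the explicit lower function of [1] is non-decreasing in $\mathcal K$, is at most (1), and is at least the value of every singleton in $S$. It therefore also equals $1$ on regular sets, and the proof of Lemma 7 applies to it unchanged. ∎
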